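# Cautious Optimizers: A Proof with One Inner Product

Claude

*Autonomous unpublished manuscript*

## Abstract

A cautious optimizer masks the coordinates of a momentum update that disagree with the gradient. The main theorem of Liang, Chen, Liu and Liu says that suitable masks preserve the decay of the Hamiltonian and make the loss monotone. We prove this theorem at full strength by evaluating **one inner product** that involves the mask. The same comparison applies directly to Adam and gives their discrete-time comparison for a wider range of step sizes. Their convergence corollary is false as literally stated. We give counterexamples and prove a corrected version without LaSalle's invariance principle.

## 1 Introduction

> **The comparison.** Take an update $u$, a gradient $g$ and a mask $\phi$.
>
> Masking adds $r=(\mathbf 1-\phi)\circ u$ to the velocity of the weights and changes nothing else.
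>
> The rates of change of the loss and of the Hamiltonian therefore both shift by $\langle g,r\rangle$.

Momentum methods can move uphill. They are usually analyzed through a Hamiltonian $\mathcal H(w,s)=\mathcal L(w)+\mathcal K(s)$, the sum of the loss at the weights $w$ and a kinetic energy of the optimizer state $s$. Liang et al. (2026) replace the update $u$ by $\phi(g\circ u)\circ u$, where $\circ$ is the entrywise product. Their basic example is the indicator $\phi(x)=\mathbb I(x>0)$. They show that both $\mathcal H$ and $\mathcal L$ then decrease in continuous time.

Their proof expands $\frac{d}{dt}\mathcal H$ along the masked dynamics and regroups the terms to recover the unmasked rate. It then performs a second expansion for $\frac{d}{dt}\mathcal L$. The same correction term comes out both times.

We subtract the two vector fields *before* differentiating. The damping terms and the entire state equation cancel, leaving the vector $r$ above. Since $\mathcal H$ and $\mathcal L$ have the same gradient in $w$, one calculation serves for both. The original proof is already elementary, so the saving in length is modest. The larger gain is that the treatment of the mask no longer uses any Hamiltonian structure.

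Our contributions are as follows.

- We give a shorter proof of the main theorem, with no added hypotheses (Theorem 1).
- We prove a corrected convergence corollary by averaging the momentum equation (Corollary 2). It allows discontinuous masks, including the rescaled mask used in practice.
- We prove the one-step comparison with a step-size bound that is never smaller than the original and can be three times larger (Theorem 3).

## 2 Theory

Section 2.1 records the rates of the unmasked system. Sections 2.2 and 2.3 treat masking in continuous and discrete time. Proofs are in the appendix.

### 2.1 Hamiltonian+Descent

Let $\mathcal L,\mathcal K:\mathbb R^d\to\mathbb R$ be differentiable, and write

$$g=\nabla\mathcal L(w),\qquad p=\nabla\mathcal K(s),\qquad x=g\circ p.$$

The base system is

$$\dot w=-p-\Phi_t(g),\qquad \dot s=g-\Psi_t(p).\tag{1}$$

The damping maps satisfy $\|y\|_{\Phi_t}^2:=\langle y,\Phi_t(y)\rangle\ge0$ and $\|y\|_{\Psi_t}^2:=\langle y,\Psi_t(y)\rangle\ge0$ for all $y$.

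Pairing the first equation with $g$ gives the rate of $\mathcal L$. Adding the second equation paired with $p$ cancels $\langle g,p\rangle$ and gives the rate of $\mathcal H$. Thus, along (1),

$$
\begin{aligned}
-\dot{\mathcal L}&=\Delta_{\mathcal L}:=\langle g,p\rangle+\|g\|_{\Phi_t}^2,\\
-\dot{\mathcal H}&=\Delta_{\mathcal H}:=\|g\|_{\Phi_t}^2+\|p\|_{\Psi_t}^2\ge0.
\end{aligned}\tag{2}
$$

### 2.2 Cautious Dynamics

For an arbitrary map $\phi:\mathbb R^d\to\mathbb R^d$, the cautious system is

$$\dot w=-\phi(x)\circ p-\Phi_t(g),\qquad \dot s=g-\Psi_t(p).\tag{3}$$

**Theorem 1** (Liang et al., 2026, §2.2). *At every time at which a curve satisfies (3),*

$$
\begin{aligned}
\dot{\mathcal H}&=\langle x,\mathbf 1-\phi(x)\rangle-\Delta_{\mathcal H},\\
\dot{\mathcal L}&=\langle x,\mathbf 1-\phi(x)\rangle-\Delta_{\mathcal L}
=-\langle x,\phi(x)\rangle-\|g\|_{\Phi_t}^2,
\end{aligned}\tag{4}
$$

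*with all quantities evaluated at the current time and state. Consequently:*

*(i) If $\langle y,\mathbf 1-\phi(y)\rangle\le0$ for all $y$, then $\dot{\mathcal H}\le-\Delta_{\mathcal H}\le0$ and $\dot{\mathcal L}\le-\Delta_{\mathcal L}$.*

*(ii) If $\langle y,\phi(y)\rangle\ge0$ for all $y$, then $\dot{\mathcal L}\le0$.*

Both conditions hold for $\phi(y)=\alpha(y)\mathbb I(y>0)$ when $\alpha\ge1$.

**Convergence to Stationary Points.** Liang et al. also assert that bounded solutions converge to a stationary point when $\mathcal H$ is differentiable, $\|\cdot\|_\Psi^2$ is positive definite and $\Psi(0)=0$. Section 3 shows that these hypotheses are insufficient. In the corrected statement below, a *solution* is a locally absolutely continuous curve on $[0,\infty)$ that satisfies the equations almost everywhere.

**Corollary 2.** *Assume the following.*

- *(A1) $\mathcal L$ and $\mathcal K$ are $C^1$. The map $\Psi_t=\Psi$ is continuous and independent of $t$, with $\Psi(0)=0$ and $\|y\|_\Psi^2>0$ for $y\ne0$. The maps $\phi$ and $\Phi_t$ are bounded on bounded sets, uniformly in $t$.*
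- *(A2) There is $c>0$ with $\langle y,\phi(y)\rangle\ge c\langle y,\mathbf 1\rangle$ for all $y$.*
- *(A3) Either (a) the critical points of $\mathcal K$ are isolated, or (b) $\Phi_t=\Phi$ is continuous and independent of $t$, and $\|y\|_\Phi^2=0$ implies $\Phi(y)=0$.*

*Then $\nabla\mathcal H(w_t,s_t)\to0$ along every bounded solution of (3), so all its limit points are stationary. If the stationary points of $\mathcal H$ are isolated, the solution converges to one of them.*

With $c=1$, (A2) is the condition in Theorem 1(i). It includes the base system, for which $\phi\equiv\mathbf 1$.

Allowing $c<1$ also covers the default mask of Liang et al.,

$$\phi(y)=\frac{d}{\#\{i:y_i>0\}+\xi}\,\mathbb I(y>0),\qquad \xi>0.$$

This mask violates the condition in Theorem 1(i) when every $y_i$ is positive. It satisfies (A2) with $c=d/(d+\xi)$, because $\langle y,\phi(y)\rangle\ge c\sum_i\max(y_i,0)$.

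### 2.3 Discrete-Time Analysis

Start both optimizers at $(w,s)$, with update $u$, mask vector $\phi\in\mathbb R^d$ and step size $\epsilon\ge0$. They produce the same next state $s^+$, and the weights

$$w^+=w-\epsilon u,\qquad \bar w^+=w-\epsilon\,\phi\circ u.$$

Put $r=(\mathbf 1-\phi)\circ u$ and $\Delta=-\langle g,r\rangle=-\langle g\circ u,\mathbf 1-\phi\rangle$.

**Theorem 3.** *If $\nabla\mathcal L$ is $\mu$-Lipschitz, then for any function $\mathcal K$,*

$$
\begin{aligned}
\mathcal H(\bar w^+,s^+)-\mathcal H(w^+,s^+)&=\mathcal L(\bar w^+)-\mathcal L(w^+)\\
&\le-\epsilon\Delta+\frac{\mu\epsilon^2}{2}\|r\|\big(\|u\|+\|u-r\|\big).
\end{aligned}\tag{5}
$$

*In particular, the cautious step is no worse in either $\mathcal L$ or $\mathcal H$ whenever*

$$\mu\epsilon\|r\|\big(\|u\|+\|u-r\|\big)\le2\Delta.$$

The comparison theorem of Liang et al. (2026, §2.3) has $2\|u\|+\|r\|$ in place of $\|u\|+\|u-r\|$, so it follows by the triangle inequality. When a nonzero update is fully masked, $r=u$ and our step-size bound is three times theirs.

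## 3 Toy Examples

These examples explain the changes made in Corollary 2. They do not affect Theorem 1. Each meets the hypotheses of the original corollary, and each curve solves both (1) and (3) with $\phi(y)=\mathbb I(y>0)$.

**A flat kinetic energy.** Identify $\mathbb R^2$ with $\mathbb C$, and take

$$\mathcal L=\tfrac12|w|^2,\quad \mathcal K=\max(|s|^2-1,0)^2,\quad \Phi(y)=-iy,\quad\Psi(y)=y.$$

The map $\Phi$ is linear and skew-symmetric, hence monotone. Along $w_t=e^{it}$, $s_t=-ie^{it}$ we have $p=0$, $\dot w=-\Phi(g)$ and $\dot s=g$. This is a periodic solution with $|g|=1$. Of our assumptions, only (A3) fails.

**Discontinuous damping.** In dimension one, take

$$\mathcal L=w+\tfrac12w^2,\quad\mathcal K=\tfrac12s^2,\quad\Phi=0,\quad\Psi(y)=2y+\operatorname{sign}(y),$$

with $\operatorname{sign}(0)=0$. The solution $w_t=s_t=e^{-t}$ tends to the origin, where $\mathcal L'(0)=1$.

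**A discontinuous gradient.** In dimension two, take $\mathcal K=\frac12\|s\|^2$, $\Phi=0$, $\Psi(y)=2y$ and

$$\mathcal L(w)=\frac{w_1^2}{2}+\frac{w_2^3}{w_2^2+w_1^4},\qquad\mathcal L(0)=0.$$

The second term differs from $w_2$ by at most $w_1^2/2$. Hence $\mathcal L$ is differentiable everywhere, and $\nabla\mathcal L(0)=(0,1)$. For $w_1\ne0$ we have $\nabla\mathcal L(w_1,0)=(w_1,0)$. Thus $w_t=s_t=(e^{-t},0)$ is a solution with a nonstationary limit.

**Observation:** Two further qualifications are needed even without a mask. First, damping that fades in time can prevent convergence. For $\mathcal H=(w^2+s^2)/2$, $\Phi=0$ and $\Psi_t(y)=e^{-t}y$, equation (2) gives $0\ge\dot{\mathcal H}\ge-2e^{-t}\mathcal H$, so $\mathcal H_0\ge\mathcal H_t\ge e^{-2}\mathcal H_0$. Second, a bounded heavy-ball trajectory need not have a single limit; see the discussion in Bégout et al. (2015, §4). We do not claim that (A1)–(A3) are the weakest possible assumptions.

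## 4 Related Work

**Cautious Optimizers and Their Variants.** The algorithm, the statement of Theorem 1 and the original one-step comparison are due to Liang et al. (2026). Their direct expansion is the simplest earlier proof of Theorem 1 that we know. Cao et al. (2024) state analogous results for Grams, whose update corresponds to $\phi(y)=\operatorname{sign}(y)$. Chen et al. (2025) mask the weight decay and analyze the resulting dynamics using LaSalle's principle and Filippov solutions. Chang and Yuan (2026) give a stochastic example in which cautious Adam fails to converge. Our results concern exact gradients.

**Hamiltonian Dynamics.** The framework of Section 2.1 comes from Maddison et al. (2018), Chen et al. (2024) and Liang et al. (2024). The last of these contains the cancellation in (2) and the energy calculation for Adam that we repeat in Appendix A.2. Measuring an added vector field by its inner product with the gradient of a Lyapunov function is a standard device in control, notably in the damping method of Jurdjevic and Quinn (1978). Our proof applies that device to masking.

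**Convergence by Averaging.** Deducing vanishing momentum and then vanishing gradient from finite dissipation is classical for the heavy ball (Attouch et al., 2000). Heredia (2024) uses a Barbălat-type argument for a continuous model of Adam. The averaging estimate below follows the direct proof of Barbălat's lemma by Farkas and Wegner (2016). It suits masked dynamics because it needs only a bounded velocity, whereas the classical invariance principle assumes a continuous autonomous vector field.

## 5 Conclusion

Masking changes the rates of the loss and the Hamiltonian by the same inner product. This proves the main theorem on cautious optimizers, and integrating along a segment gives its discrete counterpart. Two questions are not addressed here: (1) which assumptions force cautious trajectories to have a single limit when stationary points are not isolated; (2) when the advantage at a common state yields a better convergence rate.

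## A Appendix

- **Cautious Dynamics** (A.1) proves Theorem 1 and Corollary 2.
- **Cautious Adam** (A.2) applies the same arguments to Adam.
- **Discrete-Time Analysis** (A.3) proves Theorem 3.

### A.1 Cautious Dynamics

**Theorem 1.** *The cautious system satisfies (4), and hence (i) and (ii).*

*Proof.* At the same time and state, the velocity in (3) minus the velocity in (1) is $(r,0)$, where $r=(\mathbf 1-\phi(x))\circ p$. Both $\mathcal L$ and $\mathcal H$ have $w$-gradient $g$. By the chain rule, each derivative is therefore its base value from (2) plus

$$\langle g,r\rangle=\langle x,\mathbf 1-\phi(x)\rangle.$$

This is (4), whose last equality uses $\langle x,\mathbf 1\rangle=\langle g,p\rangle$. Statements (i) and (ii) follow from $\Delta_{\mathcal H}\ge0$ and $\|g\|_{\Phi_t}^2\ge0$. ∎

The form of (1) entered only through the base rates. For any optimizer, with a state of any dimension, masking an update $u$ shifts the derivative of every differentiable function $\mathcal L(w)+\mathcal K(t,s)$ by $\langle g\circ u,\mathbf 1-\phi\rangle$.

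**Corollary 2.** *Under (A1)–(A3), bounded solutions satisfy $\nabla\mathcal H\to0$. They converge if the stationary points are isolated.*

*Proof.* We use Barbălat's lemma: an integrable, uniformly continuous $f:[0,\infty)\to[0,\infty)$ tends to zero. To see this, let $\omega$ be its modulus of continuity. Then $f(t)\le T^{-1}\int_t^{t+T}f+\omega(T)$, and we let $t\to\infty$ and then $T\to0$.

By (A1), a bounded solution has bounded velocity. Every continuous function of $(w_t,s_t)$ is therefore bounded and uniformly continuous in $t$.

*The momentum term vanishes.* Since $\mathcal L+c\mathcal K=c\mathcal H+(1-c)\mathcal L$, equation (4) gives, almost everywhere,

$$\frac{d}{dt}(\mathcal L+c\mathcal K)=\langle x,c\mathbf 1-\phi(x)\rangle-\|g\|_{\Phi_t}^2-c\|p\|_\Psi^2.$$

The first term is nonpositive by (A2), and $\mathcal L+c\mathcal K$ is bounded along the solution. Hence $\|g_t\|_{\Phi_t}^2$ and $\|p_t\|_\Psi^2$ are integrable. Barbălat's lemma gives $\|p_t\|_\Psi^2\to0$. By continuity and positive definiteness, the only limit point of the bounded curve $p_t$ is $0$. Thus $p_t\to0$ and $\Psi(p_t)\to0$.

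*The gradient vanishes.* Fix $T>0$ and average $\dot s=g-\Psi(p)$ over $[t,t+T]$. As $t\to\infty$,

$$\|g_t\|\le\frac{\|s_{t+T}-s_t\|}{T}+\sup_{0\le\tau\le T}\|g_{t+\tau}-g_t\|+o(1).\tag{6}$$

In case (a), the limit set of the bounded continuous curve $s_t$ is connected and consists of critical points of $\mathcal K$. It is therefore a single point, and the first term on the right of (6) tends to zero. Let $t\to\infty$ and then $T\to0$. Uniform continuity of $g_t$ gives $g_t\to0$.

In case (b), Barbălat's lemma also gives $\|g_t\|_\Phi^2\to0$. Every limit point $y$ of $g_t$ then satisfies $\Phi(y)=0$, so $\Phi(g_t)\to0$. Since the mask is bounded and $p_t\to0$, the right-hand side of the $w$-equation tends to zero. By uniform continuity of $\nabla\mathcal L$ on bounded sets, so does the second term on the right of (6). Hence $\limsup_t\|g_t\|\le2\sup_t\|s_t\|/T$, and we let $T\to\infty$.

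In both cases $\nabla\mathcal H=(g,p)\to0$. The limit set of the solution is connected and consists of stationary points, so it is a single point when these are isolated. ∎

*Sliding solutions.* At a discontinuity of the mask, one may replace $\phi(x)$ by any convex combination of limits of $\phi(y_k)$ with $y_k\to x$. These vectors obey the inequality in (A2) at $x$ and are bounded when $x$ is bounded. The proof uses nothing else about the mask, so it also covers such solutions.

### A.2 Cautious Adam

Let $\mathcal L$ be $C^1$, let $a,b,e>0$ with $b\le4a$, and let $\phi$ be bounded on bounded sets and satisfy (A2). With entrywise operations, cautious Adam is

$$u=\frac{m}{\sqrt v+e},\qquad\dot w=-\phi(g\circ u)\circ u,\qquad\dot m=a(g-m),\qquad\dot v=b(g^2-v).$$

Assume $v_0>0$, so that $v_t\ge\exp(-bt)v_0>0$. Set $\mathcal K(m,v)=\langle u,m\rangle/(2a)$. With or without the mask,

$$
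\begin{aligned}
\dot{\mathcal K}&=\langle g,u\rangle-\sum_i u_i^2\left[e+\Big(1-\frac b{4a}\Big)\sqrt{v_i}+\frac{b\,g_i^2}{4a\sqrt{v_i}}\right]\\
&\le\langle g,u\rangle-e\|u\|^2.
\end{aligned}
$$

Since $\dot{\mathcal L}\le-c\langle g,u\rangle$ by (A2), we obtain

$$\frac d{dt}(\mathcal L+c\mathcal K)\le-ce\|u\|^2.$$

For $c=1$, this says that Adam's own Hamiltonian remains a Lyapunov function.

Along a bounded solution the velocity is bounded, so $u$ is uniformly continuous in time. Barbălat's lemma gives $u\to0$, and hence $m=(\sqrt v+e)\circ u\to0$. Averaging $\dot m/a=g-m$ gives (6) with $s=m/a$. Letting $t\to\infty$ and then $T\to0$ yields $g\to0$.

### A.3 Discrete-Time Analysis

**Theorem 3.** *If $\nabla\mathcal L$ is $\mu$-Lipschitz, then (5) holds.*

*Proof.* The equality holds because the two steps share $s^+$. The segment from $w^+$ to $\bar w^+$ is $z_\theta=w^++\theta\epsilon r$ for $0\le\theta\le1$, and

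$$\|z_\theta-w\|=\epsilon\|(1-\theta)u+\theta(u-r)\|\le\epsilon\big((1-\theta)\|u\|+\theta\|u-r\|\big).$$

Therefore

$$
\begin{aligned}
\mathcal L(\bar w^+)-\mathcal L(w^+)&=\epsilon\int_0^1\langle\nabla\mathcal L(z_\theta),r\rangle\,d\theta\\
&\le\epsilon\langle g,r\rangle+\epsilon\mu\|r\|\int_0^1\|z_\theta-w\|\,d\theta\\
&\le-\epsilon\Delta+\frac{\mu\epsilon^2}{2}\|r\|\big(\|u\|+\|u-r\|\big).
\end{aligned}
$$

∎
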